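# Local Path Invariance Despite Unstable Zero Dynamics: A Low-Speed Criterion for Closed Analytic Paths, with Application to Aerial Manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a system with unstable zero dynamics can be held exactly on a closed path while its internal motion is stabilized. The question arises for an aerial manipulator as soon as the vehicle path is assigned to the airframe instead of the center of mass. We consider square analytic systems with a vector relative degree, a loop of rest states over the path, and hyperbolic zero dynamics along this loop. We seek, at every sufficiently low speed, a smooth static feedback that makes the path invariant and a periodic motion near the loop locally exponentially stable. Such feedbacks exist if and only if, at one rest state, the Lie algebra of the tangential system contains the unstable directions of the zero dynamics. For a quadrotor with a three-joint arm and two compatible closed analytic paths, explicit rank conditions give local dual path following of the airframe and the end effector, within all limits and for all time. This holds at low speed, and also at any feasible speed if the arm is light enough. With a switching term, both paths remain exactly invariant under small unknown forces, which no controller achieves for the center of mass. For an elbow-up arm with its shoulder at the airframe point, compatible closed analytic paths can be followed at low speed exactly when they do not lie in a common vertical plane.

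## I. Introduction

An aerial manipulator that inspects a structure has two routes to keep. The tool must trace a curve on the structure, and the airframe must keep the rotors away from it. Tariq and Akhtar [1] call this *dual path following*. They use transverse feedback linearization (TFL) [2] to obtain *path invariance*, which means that a system started on its paths stays on them. Their controller enforces six output equations exactly and relaxes only the speed of the end effector.

The vehicle path of [1] is assigned to the center of mass of the combined system. This point is part of a flat output [3], so there are no internal dynamics. The choice has two costs. The airframe moves relative to the center of mass whenever the arm does, and an arbitrarily small gust removes the center of mass from its path (Proposition 11). Assigning the path to the airframe leaves the tilt of the vehicle as zero dynamics, and these can be unstable. This leads to a general question about TFL: *when can the timing along a path stabilize the zero dynamics without any departure from the path?*

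Earlier work answers related questions. Stable inversion [4] finds one bounded motion with a prescribed output, but a tracking controller generally leaves the path in order to reach it. Neglecting the coupling that causes the instability gives approximate tracking [5]. Aguiar, Hespanha and Kokotović [6] show, for a class of nonlinear systems, that free timing makes the $L_2$ path error arbitrarily small. The idea of using the path variable as an input to the zero dynamics is developed by Dačić and Kokotović [7], who give a sufficient condition for linear systems. Its nonlinear extensions [8], [9] give sufficient conditions for convergence to an arbitrarily small neighborhood of the path, and [8] requires that no output derivative enter the zero dynamics. Exact invariance is known for particular systems, such as the planar VTOL aircraft [10]. We know of no necessary and sufficient condition for a general class of nonlinear systems.

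We follow a loop of equilibria slowly, as in the quasi-static deformations of Coron and Trélat [11]. That method needs a controllable linearization at every equilibrium. With one free input this can fail at isolated points in a way that survives perturbation, and it can even fail everywhere. Sontag [12] and Coron [13] show that a Lie rank condition makes the linearization controllable along generic trajectories, but slow motions are far from generic. We show that formal slow motions nevertheless satisfy no hidden analytic relation, and that controllability along them degenerates only polynomially in the speed. The paper makes three contributions.

1. For square analytic systems with hyperbolic zero dynamics along a loop of rest states, we give a necessary and sufficient condition for exact, internally stable path following near this loop at all low speeds. Full Lie rank is sufficient whenever the linearized zero dynamics are invertible (Theorem 7).
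2. Under explicit rank conditions, we solve dual path following for the airframe on compatible closed analytic paths, at low speed (Theorem 8) or with a light arm (Theorem 9). For an elbow-up arm with its shoulder at the airframe point, we determine exactly which compatible pairs can be followed at low speed (Theorem 12).
3. We show that, with a switching term, invariance of both paths survives sufficiently small unknown forces (Theorem 10).

The stability results are local. We do not estimate the speed threshold, the region of attraction or the admissible force, and the last two may shrink with the speed.

*Notation:* Tuples are stacked as columns, $e_i$ is a standard basis vector, and $f_x:=\partial f/\partial x$. Analytic means real analytic. Stability of a periodic orbit means orbital stability. The letters $c$ and $C$ in estimates denote positive constants that may change from line to line.

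## II. Preliminaries

### A. Leaves and Periodic Orbits

We use three known results.

* **(F1)** Analytic vector fields partition a manifold into connected immersed analytic submanifolds, called leaves, whose tangent spaces are spanned by the Lie algebra of the fields [14].
* **(F2)** A smooth periodic linear system is exponentially stabilizable by a smooth periodic gain if no left eigenvector of its monodromy matrix, with multiplier of modulus at least one, annihilates the subspace reachable from zero in one period [15].
* **(F3)** An exponentially stable periodic orbit of a smooth system has a smooth local Lyapunov function with negative derivative off the orbit [16].

The next lemma is the usual transverse linearization argument.

**Lemma 1.** *Let $\dot x=g_0(x)+g_1(x)w$ be a smooth system on an orientable manifold, with a smooth periodic solution $(x^*,w^*)$. Suppose that a smooth circle-valued function $\beta$ maps one period of $x^*$ diffeomorphically onto the circle. Let $M$ be a submanifold that contains the orbit and to which $g_0,g_1$ are tangent. Assume that*

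1. *$\dot x^*$ and the reachable subspace of the linearization over one period span $TM$;*
2. *the Floquet multipliers normal to $M$ have modulus less than one.*

*Then a smooth static feedback, equal to $w^*$ on the orbit, makes the orbit exponentially stable.*

*Proof.* The normal bundle of the orbit is orientable, hence trivial. So there are coordinates $(\beta,y)$ in which the orbit is $y=0$. Put $w=w^*(\beta)+\tilde w$. This changes neither hypothesis, and it makes $\dot x^*$ a solution of the unforced linearization. The linearized $y$-dynamics are the quotient of the linearization by this solution. A left eigenvector of their monodromy that annihilates the reachable subspace lifts to one that annihilates $TM$, by 1). Its multiplier has modulus less than one, by 2). Thus (F2) gives a stabilizing feedback $\tilde w=K(\beta)y$. ∎

### B. Aerial Manipulator Model

We use the model of [1] without its dynamic extension. Let $p_b$ be a point of the airframe on the thrust axis. Let $R$ be the attitude, $\psi\in\mathbb R/2\pi\mathbb Z$ the yaw, $\omega$ the angular velocity, $n:=Re_3$ the thrust direction and $\vartheta\in\mathbb R^3$ the joint angles. The center of mass and the end effector are at $p_c=p_b+Rr_c(\vartheta)$ and $p_e=p_b+Rr_e(\vartheta)$. The equations of motion are

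$$
\begin{aligned}
m\ddot p_c&=u_tn-mge_3,\\
M_r(\vartheta)(\dot\omega,\ddot\vartheta)&=u_r+u_t\Upsilon(\vartheta)-c_r(\vartheta,\omega,\dot\vartheta).
\end{aligned}\tag{1}
$$

Here $u_t$ is the thrust, $u_r\in\mathbb R^6$ holds the moments and joint torques, $M_r\succ0$, and all maps are analytic. We write $q$ for the nine-dimensional configuration.

The *limits* are the following. Roll and pitch have modulus less than a given bound in $(0,\pi/2)$. The input $(u_t,u_r)$ lies in a bounded open box $\mathcal U$ on which $u_t>0$. The posture lies in an open set $\Theta$ on which $J_e:=\partial r_e/\partial\vartheta$ is invertible. This set encodes the joint limits and any singularity margins.

## III. Problem Formulation

### A. Path Following for a General System

Consider an analytic system $\dot x=F(x)+G(x)u$ on an orientable manifold, with $p$ inputs and $p$ outputs. Describe a closed analytic output path by analytic transverse errors $\alpha(x)\in\mathbb R^{p-1}$ and an analytic path coordinate $\beta(x)\in\mathcal C:=\mathbb R/L\mathbb Z$. We work on an open set where $(\alpha,\beta)$ has a vector relative degree $(r_1,\dots,r_{p-1},r)$.

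Let $\xi$ collect the functions $L_F^k\alpha_i$ with $0\le k<r_i$. The path-following manifold is $\mathcal P:=\{\xi=0\}$. The inputs that keep it invariant are parameterized by $u_\parallel:=\beta^{(r)}$. They give the *tangential system*

$$
\dot x=f_0(x)+f_1(x)u_\parallel,\qquad x\in\mathcal P.\tag{2}
$$

The zero dynamics at $\tau\in\mathcal C$ are the restriction of $f_0$ to
$$Z_\tau:=\{x\in\mathcal P:\ \beta=\tau,\ L_F^k\beta=0\text{ for }1\le k<r\}.$$

**Assumption 1.** There is an analytic map $x^0:\mathcal C\to\mathcal P$ with $\beta(x^0(\tau))=\tau$ and $f_0(x^0(\tau))=0$. The linearization $Q(\tau)$ of the zero dynamics at $x^0(\tau)$ is invertible for every $\tau$.

Thus the system can rest at each point of the path, and it has no transmission zero at the origin there.

**Problem 1.** For every $\eta>0$, find $\bar v>0$ such that, for each $0<|v|<\bar v$, some smooth static feedback defined near a closed curve $\mathcal O\subset\mathcal P$

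1. renders $\mathcal P$ invariant;
2. makes $\mathcal O$ an exponentially stable periodic orbit of the full system, with period $L/|v|$;
3. gives $|\dot\beta-v|\le\eta|v|$, $|u_\parallel|\le\eta$ and $\operatorname{dist}(x,x^0(\mathcal C))\le\eta$ on $\mathcal O$.

### B. Dual Path Following for the Airframe

Let $\gamma_b$ and $\gamma_e$ be closed embedded curves with regular analytic parameterizations $\sigma_j:\mathcal C_j\to\mathbb R^3$, $j\in\{b,e\}$, on circles $\mathcal C_j$. Let $(\alpha_j,\beta_j)\in\mathbb R^2\times\mathcal C_j$ be analytic tubular coordinates of $p_j$, and let $\psi_{\rm des}$ be an analytic heading on $\mathcal C_b$. Define

$$
\begin{aligned}
h&:=(\alpha_b,\ \alpha_e,\ \psi-\psi_{\rm des}(\beta_b))\in\mathbb R^5,\\
\mathcal P&:=\{\alpha_b=\dot\alpha_b=\alpha_e=\dot\alpha_e=0\}.
\end{aligned}
$$

We call the paths *compatible* if the following holds.

**Assumption 2.** There are analytic maps $\varsigma:\mathcal C_b\to\mathcal C_e$ and $\vartheta^0:\mathcal C_b\to\Theta$ such that, for every $\tau$,
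$$\sigma_e(\varsigma(\tau))-\sigma_b(\tau)=R_z(\psi_{\rm des}(\tau))\,r_e(\vartheta^0(\tau)),$$
and the hovering input $(mg,-mg\Upsilon(\vartheta^0(\tau)))$ lies in $\mathcal U$.

We call $\varsigma$ a *schedule*. Its degree is the number of tool laps per vehicle lap. The assumption involves only kinematics and statics. Since $J_e$ is invertible, every analytic map uniformly close to a schedule is again a schedule.

**Problem 2.** Given $v\ne0$, find a smooth static feedback, a periodic orbit $\mathcal O\subset\mathcal P$ of the closed loop, and a compact neighborhood $\Omega$ of $\mathcal O$ in the state space such that

1. $\Omega$ and $\mathcal P\cap\Omega$ are forward invariant;
2. from every state in $\Omega$, the errors $h$ and $\dot\beta_b-v$ and the distance to $\mathcal O$ decay exponentially;
3. every solution from $\Omega$ satisfies the limits for all $t\ge0$.

## IV. Normal Form of the Aerial Manipulator

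Define the tilt $\theta:=(n_1,n_2)/n_3$, the lead $\ell:=\beta_e-\varsigma(\beta_b)$ of the tool over its schedule, and $\chi:=(\theta,\ell)\in\mathbb R^3$. Since $J_e$ is invertible, $(h,\beta_b,\chi)$ are coordinates near the loop of hovering configurations, which is $h=0$, $\chi=0$.

Let $P(\theta):=[\,I_2\ \ -\theta\,]$, whose kernel is spanned by $n$. By (1), a curve $q(t)$ is a motion of the system exactly when

$$
P(\theta)\ddot p_c=g\theta,\tag{3}
$$

and it then determines the input. Let $N(q):=P(\theta)\,\partial p_c/\partial\chi\in\mathbb R^{2\times3}$, and write $[\,H(\tau)\ \ b(\tau)\,]$ for its value on the loop at $\beta_b=\tau$. The matrix $H$ and the vector $b$ are the horizontal displacements of the center of mass per unit tilt and per unit lead. We will use two conditions:

$$
\operatorname{rank}[\,H(\tau)\ \ b(\tau)\,]=2\quad\text{for every }\tau,\tag{4}
$$

$$
\operatorname{span}\{b(\tau),\ H(\tau)b(\tau):\tau\in\mathcal C_b\}=\mathbb R^2.\tag{5}
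$$

Condition (4) allows $\det H$ to change sign. Condition (5) concerns the whole loop, and it allows the pair $(H(\tau),b(\tau))$ to be uncontrollable for every $\tau$. Let $\nu$ be the cross product of the two rows of $N$.

**Proposition 2.** *Under Assumption 2 and (4), an invertible analytic feedback transformation near the loop makes $(\ddot h,\ddot\beta_b)\in\mathbb R^6$ and $w:=\nu^\top\ddot\chi+\ell$ the inputs. On $M_v:=\{h=\dot h=0,\ \dot\beta_b=v\}$, with $(\ddot h,\ddot\beta_b)=0$ and $\tau=\beta_b$, the motion obeys*

$$
N\ddot\chi=g\theta-\mathcal Q(\chi,\tau;\dot\chi,v),\qquad \nu^\top\ddot\chi=w-\ell,\qquad\dot\tau=v,\tag{6}
$$

*where $\mathcal Q$ is analytic and is a quadratic form in $(\dot\chi,v)$.*

*Proof.* At each state, (1) is an affine bijection from the inputs onto the accelerations that satisfy (3). In our coordinates, (3) equates $N\ddot\chi$ to $g\theta$ minus terms linear in $(\ddot h,\ddot\beta_b)$ and terms quadratic in the velocities. By (4), the rows of $N$ and $\nu^\top$ form an invertible matrix near the loop. Hence $(\ddot h,\ddot\beta_b,w)$ parameterizes these accelerations. Restriction to $M_v$ gives (6). ∎

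If all seven outputs $(h,\beta_b,\beta_e)$ are held at hovering values, the linearized tilt obeys $H\ddot\theta=g\theta$. The roots of $\det(s^2H-gI)$ come in pairs $\pm s$. So whenever there are zeros, they are not all stable, and the input $w$ is needed to stabilize the tilt.

## V. Slow Periodic Motions

Let $M$ be an analytic manifold of dimension $d$, and consider the analytic system

$$
\dot x=f(x,w,\tau,\varepsilon),\qquad\tau=\varepsilon t\in\mathcal C,\quad x\in M,\quad w\in\mathbb R.\tag{7}
$$

A *rest loop* is an analytic map $(x^0,w^0):\mathcal C\to M\times\mathbb R$ along which, at $\varepsilon=0$, $f$ vanishes and $f_x$ is invertible. We need $f$ only near this loop.

In a chart, the equation $\varepsilon\partial_\tau\hat x=f(\hat x,w^0,\tau,\varepsilon)$ has a unique formal solution $\hat x=\sum_{k\ge0}\varepsilon^kx^k(\tau)$. Indeed, its order $k$ gives $f_xx^k$ in terms of earlier coefficients. This is the classical adiabatic series [17]. We write $x^{[K]}$ for its truncation after order $K$.

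Let $A:=f_x$ and $B:=f_w$ be evaluated along $\hat x$, and put $\nabla:=A-\varepsilon\partial_\tau$. The controllability determinant of [18] becomes the formal series

$$
W:=\det[\,B\ \ \nabla B\ \cdots\ \nabla^{d-1}B\,].\tag{8}
$$

A change $J(\tau,\varepsilon)$ of the linearized state replaces $B$ by $JB$ and $\nabla$ by $J\nabla J^{-1}$, so it multiplies $W$ by $\det J$. An invertible linear feedback multiplies $W$ by an invertible series. By analytic continuation, the order of $W$ in $\varepsilon$ is therefore the same in every chart and on every arc of $\mathcal C$. We call the rest loop *slowly controllable* if $W$ is not the zero series.

### A. From Formal to Exact Motions

**Proposition 3.** *Let the rest loop be slowly controllable, and let $K_0\ge0$. For every sufficiently small $\varepsilon\neq0$, system (7) has a smooth solution $(x,w)$ of period $L/|\varepsilon|$ whose linearization is controllable over one period. In charts, $x-x^{[K_0]}$, its time derivative, and $w-w^0$ are $O(|\varepsilon|^{K_0+1})$ uniformly in time.*

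*Proof.* Write $W=\varepsilon^kW_k(\tau)+\cdots$ with $W_k\not\equiv0$. Cover $\mathcal C$ by the interiors of finitely many compact arcs, each with a chart and an integer $j\ge0$ such that $W_k^{(j)}$ has no zero on the arc. Let $k_1$ be $k$ plus the largest of these integers, and set
$$\kappa:=3\cdot2^{d-1}k_1,\qquad K:=2\kappa+K_0+1.$$
Divide the period into steps of a common duration $T\in[1,2]$. For small $\varepsilon$, the phases of each step lie in one arc, whose chart we use for that step. The constants below depend neither on $\varepsilon$ nor on the step.

We first bound the Gramian of a step from below. Shift time so that the step is $[0,T]$. Let $A(t),B(t)$ now be the Jacobians along $(x^{[K]},w^0)$, with transition matrix $\Phi$. Their time derivatives of each order are uniformly bounded. The determinant (8) formed from them is $\varepsilon^k(W_k+O(\varepsilon))$, and this expansion can be differentiated in $\tau$. Take its $j$th finite difference over the phases with $t\in[\frac14,\frac34]$, which fill an interval of length $|\varepsilon|/2$. The mean value theorem shows that the determinant has modulus at least $c|\varepsilon|^{k_1}$ at some $t_*\in[\frac14,\frac34]$. The entries are bounded, so the smallest singular value there has a bound of the same form.

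For a unit vector $\lambda$, put $y(t):=\lambda^\top\Phi(T,t)B(t)$. Then $y^{(i)}=(-1)^i\lambda^\top\Phi(T,t)\nabla^iB$, so $|y^{(i)}(t_*)|\ge c|\varepsilon|^{k_1}$ for some $i\le d-1$.

Suppose that $|y^{(i)}|\ge a$ at a point of $[\frac14,\frac34]$, with $a\le1$. Since $y^{(i+1)}$ is bounded, $|y^{(i)}|\ge a/2$ on a subinterval of length $ca$. If $i\ge1$, then $|y^{(i-1)}|\ge ca^2$ at one end of this subinterval. If $i=0$, then $\int_{1/4}^{3/4}y^2\ge ca^3$. Iterating gives $\int_{1/4}^{3/4}y^2\ge c|\varepsilon|^\kappa$. Fix a smooth $\phi\ge0$ that is supported in $(0,1)$ and equals one on $[\frac14,\frac34]$. We have shown that

$$
\Gamma:=\int_0^T\phi(t)\,\Phi(T,t)BB^\top\Phi(T,t)^\top dt\succeq c|\varepsilon|^\kappa I.\tag{9}
$$

We now join the steps. Call the initial value of $x^{[K]}$ on a step its node. The formal solution is unique, so truncations in different charts agree up to $O(|\varepsilon|^{K+1})$. Start at the node and apply
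$$w=w^0+\phi\,B^\top\Phi(T,t)^\top\lambda,\qquad\lambda\in\mathbb R^d.$$
The truncation solves (7) up to $O(|\varepsilon|^{K+1})$. By Gronwall's inequality, the final state minus the next node is $\Gamma\lambda+E(\lambda)$, where $E$ is continuous and $\|E(\lambda)\|\le C(|\varepsilon|^{K+1}+\|\lambda\|^2)$. On the ball of radius $\varrho:=|\varepsilon|^{K-\kappa}$, (9) gives
$$\|\Gamma^{-1}E(\lambda)\|\le C\varrho\,\big(|\varepsilon|+|\varepsilon|^{K-2\kappa}\big)\le\varrho$$
for small $\varepsilon$. Brouwer's theorem gives $\lambda$ in this ball with $\lambda=-\Gamma^{-1}E(\lambda)$. This input reaches the next node exactly.

Doing this on every step gives a periodic solution. It is smooth because $\phi$ vanishes near the nodes. It differs from $(x^{[K]},w^0)$ by $O(\varrho)$, and by (7) the difference in $\dot x$ has the same bound. This proves the estimates. Finally, its weighted Gramian on a step is $\Gamma+O(\varrho)$, which is positive definite because $K-\kappa>\kappa$. ∎

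No resonant values of $\varepsilon$ are excluded, even when $f_x$ has imaginary eigenvalues.

### B. A Lie Rank Condition for Slow Controllability

Consider the following condition at a single phase $\tau_0$.

**(R)** The vector fields $\partial/\partial w$ and $f(\cdot,\cdot,\tau_0,0)$ on $M\times\mathbb R$ generate a Lie algebra that spans the tangent space at $(x^0(\tau_0),w^0(\tau_0))$.

We treat all slow inputs at once. Work in a chart, put $w_0:=w$, and let the indeterminates $w_1,w_2,\dots$ stand for its $\tau$-derivatives. Set $\partial_j:=\partial/\partial w_j$ and $D:=\partial_\tau+\sum_{j\ge0}w_{j+1}\partial_j$. Then $[\partial_j,D]=\partial_{j-1}$ for $j\ge1$. We use two integral domains.

* $\mathcal A$ consists of the polynomials in $w_1,w_2,\dots$ whose coefficients are analytic germs in $(x,w_0,\tau,\varepsilon)$ at $(x^0(\tau_0),w^0(\tau_0),\tau_0,0)$.
* $\mathcal R$ consists of the formal series in $\varepsilon$ whose coefficients are polynomials in $w_1,w_2,\dots$ over the analytic germs in $(w_0,\tau)$ at $(w^0(\tau_0),\tau_0)$.

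Let $X_0(w_0,\tau)$ be the branch of equilibria through $x^0(\tau_0)$ at $\varepsilon=0$. As before, there is a unique $X=X_0+\varepsilon X_1+\cdots\in\mathcal R^d$ with

$$
\varepsilon DX=f(X,w_0,\tau,\varepsilon).\tag{10}
$$

Substituting $x=X$ defines a ring homomorphism $\iota:\mathcal A\to\mathcal R$. With $\mathcal D:=f\cdot\partial_x+\varepsilon D$, equation (10) gives $\iota\mathcal D=\varepsilon D\iota$. The next lemma is the key step. It says that slow motions satisfy no analytic relation of finite order.

**Lemma 4.** *Under (R), the map $\iota$ is injective.*

*Proof.* The kernel of $\iota$ is closed under $\mathcal D$. We first show that it is closed under every $\partial_j$. Put $Y_j:=\partial_jX$ and $\nabla:=\iota(f_x)-\varepsilon D$. Applying $\partial_j$ to (10) gives

$$
\nabla Y_j=\varepsilon Y_{j-1},\qquad j\ge1.\tag{11}
$$

Let $E_k$ be the span of $\{Y_j:j\ge k\}$ over the fraction field of $\mathcal R$. These spaces decrease and have dimension at most $d$, so they equal one space $E$ for all large $k$. By (11) and the product rule, $\nabla E_{k+1}\subset E_k$, and hence $\nabla E\subset E$. Downward induction in (11) then puts every $Y_j$ in $E$. Thus $E_k=E_0$ for all $k$.

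Let $\iota\varphi=0$. Differentiation gives
$$\iota(\partial_j\varphi)+\iota(\varphi_x)Y_j=0.$$
For large $j$ the first term vanishes, because $\varphi$ involves finitely many variables. So $\iota(\varphi_x)$ annihilates $E=E_0$. The same identity now gives $\iota(\partial_j\varphi)=0$ for every $j\ge0$.

Suppose that the kernel is not zero. Differentiating a nonzero element in $w_1,w_2,\dots$ gives a nonzero element $\varphi(x,w_0,\tau,\varepsilon)$ of the kernel. Since $\mathcal R$ is a domain, we may divide by a power of $\varepsilon$ and assume that $\varphi_0:=\varphi|_{\varepsilon=0}\not\equiv0$.

The elements of the kernel that do not involve $w_1,w_2,\dots$ are closed under $\partial_0$ and under $\mathcal D-\varepsilon w_1\partial_0$, which acts on them as $f\cdot\partial_x+\varepsilon\partial_\tau$. Set $\varepsilon=0$. Then $\varphi_0$ and all its iterated derivatives along $\partial_0$ and $f$ vanish on the surface $x=X_0(w_0,\tau)$. By analytic continuation they do so on one common neighborhood in this surface. By (R), brackets of these two fields form a frame in the variables $(x,w_0)$ for all $\tau$ near $\tau_0$. Hence, for each such $\tau$, the Taylor series of $\varphi_0$ in $(x,w_0)$ vanishes at a point. So $\varphi_0\equiv0$, a contradiction. ∎

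**Proposition 5.** *Under (R), there are trigonometric polynomials $\pi$, arbitrarily small in $C^1$, such that the nearby rest loop with input $w^0+\pi$ is slowly controllable.*

*Proof.* We first show that the controllability determinant is a nonzero element of $\mathcal A$. This part is an algebraic form of the results of [12], [13]. Over the fraction field of $\mathcal A$, put $\nabla:=f_x-\mathcal D$, and let $S$ be the span of the vectors $\nabla^kf_w$, $k\ge0$. It is invariant under $\nabla$. A basis of $S$ involves finitely many variables, so $\partial_jS\subset S$ for large $j$. Since $[\partial_j,\nabla]=-\varepsilon\partial_{j-1}$ for $j\ge1$, we get $\partial_jS\subset S$ for every $j\ge0$.

Read $\zeta\in S$ as a vector field in the $x$-directions. Then
$$[\partial_0,\zeta]=\partial_0\zeta,\qquad[f+\varepsilon\partial_\tau,\zeta]=-\nabla\zeta-\varepsilon\textstyle\sum_jw_{j+1}\partial_j\zeta,$$
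and both lie in $S$. Also $[\partial_0,f+\varepsilon\partial_\tau]=f_w\in S$. So $S$ contains all brackets of length at least two of $\partial_0$ and $f+\varepsilon\partial_\tau$. At $\varepsilon=0$ these are the brackets in (R). They span $\mathbb R^d$ at the base point, because $f$ vanishes there. Hence $\dim S=d$. The span of $f_w,\nabla f_w,\dots$ stops growing at the first dependent vector, so $\det[f_w\ \cdots\ \nabla^{d-1}f_w]\ne0$ in $\mathcal A$.

By Lemma 4, the image of this determinant in $\mathcal R$ has a nonzero coefficient $W_k(\tau,w_0,\dots,w_l)$. Its zero set has empty interior. Trigonometric polynomials of a fixed large degree realize every $l$-jet. We can therefore choose $\tau_1$ near $\tau_0$, and an arbitrarily small $\pi$ of that degree, such that $W_k\neq0$ at the $l$-jet of $w^0+\pi$ at $\tau_1$. The implicit function theorem gives the rest loop with this input. Near $\tau_1$, its formal solution and its series (8) are obtained by substituting $w_j=(w^0+\pi)^{(j)}$. That series is not zero. ∎

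### C. Slow Controllability of the Aerial Manipulator

System (6) has the form (7), with $x=(\chi,\dot\chi)$ and $\varepsilon=v$. The pair $(x^0,w^0)=0$ is a rest loop, since the map $\chi\mapsto(g\theta,-\ell)$ is invertible. As $\mathcal Q$ is quadratic, the formal solution is $O(\varepsilon^2)$. Here slow controllability can be checked directly.

**Lemma 6.** *Under Assumption 2, (4) and (5), this rest loop is slowly controllable.*

*Proof.* Linearize (3) along the formal solution, and put $y:=H\delta\theta+b\,\delta\ell$. Since $\chi$ and $\ddot p_c$ are $O(\varepsilon^2)$,

$$
\ddot y=g\,\delta\theta+O(\varepsilon^2).\tag{12}
$$

In this proof, $O(\varepsilon^i)$ denotes a linear form in the variations and their first two derivatives whose coefficients are divisible by $\varepsilon^i$. The remaining equation of (6) only defines $\delta w$.

Suppose first that $\det[b\ \ Hb]\ne0$ at some $\tau$. There $[\,s^2H-gI\ \ s^2b\,]$ has rank two for every $s\in\mathbb C$. By the Hautus test, the linearization at $\varepsilon=0$ is controllable, so $W\ne0$.

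Suppose now that $\det[b\ \ Hb]\equiv0$. By (5), the vectors $b(\tau)$ span $\mathbb R^2$. By analyticity there is an arc on which $b\ne0$ and $e:=b/\|b\|$ satisfies $e'=\omega_be^\perp$ with $\omega_b\ne0$. Use components in the frame $(e,e^\perp)$. Since $He$ is parallel to $e$, we have $y_2=a\,\delta\theta_2$, where $a:=e^\perp\cdot He^\perp$ is nonzero by (4). Thus $(\delta\theta_1,y_1,y_2)$ are coordinates for $\delta\chi$, and (12) reads
$$
\ddot y_1=g\,\delta\theta_1+O(\varepsilon),\qquad
\ddot y_2=\frac ga\,y_2-2\varepsilon\omega_b\dot y_1+O(\varepsilon^2).
$$
These equations can be solved formally for $\ddot y_1$ and $\ddot y_2$, so $\delta\ddot\theta_1$ may be taken as the input. Substitute $y_2=\varepsilon\tilde y$, which multiplies $W$ by $\varepsilon^{-2}$. The coefficients remain power series in $\varepsilon$. At $\varepsilon=0$ the equations become
$$\ddot y_1=g\,\delta\theta_1,\qquad\ddot{\tilde y}=\frac ga\,\tilde y-2\omega_b\dot y_1.$$
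The rows $(-g,\ s^2,\ 0)$ and $(0,\ 2\omega_bs,\ s^2-g/a)$ are independent for every $s\in\mathbb C$. The Hautus test again gives $W\ne0$. ∎

## VI. Proposed Controller

### A. A Criterion for Path Invariance with Internal Stability

Let $\mathfrak L(\tau)$ be the span at $x^0(\tau)$ of the Lie algebra generated by $f_0$ and $f_1$. The following is our main result.

**Theorem 7.** *Let Assumption 1 hold.*

*(a) If $\mathfrak L(\tau)=T_{x^0(\tau)}\mathcal P$ for some $\tau$, then Problem 1 is solvable.*

*(b) Suppose that no $Q(\tau)$ has an eigenvalue on the imaginary axis. Then Problem 1 is solvable if and only if $\mathfrak L(\tau)$ contains the unstable subspace of $Q(\tau)$ for some $\tau$. In that case it does so for every $\tau$.*

*Proof.* *The leaf.* Near the loop, define
$$f(x,w,\tau):=f_0(x)+f_1(x)\,\big(w-(\beta(x)-\tau)\big),$$
where $\beta(x)-\tau$ is read as a small real number. At $(x^0(\tau),0,\tau)$ the matrix $f_x$ is block triangular. Its diagonal blocks are $Q(\tau)$ and the companion matrix of $s^r+1$, so it is invertible.

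The field $f$ is tangent to the leaves of $\{f_0,f_1\}$ given by (F1). Hence $f_x$ restricts to an isomorphism of $\mathfrak L(\tau)$. The implicit function theorem in the leaf gives zeros of $f(\cdot,0,\tau')$ for $\tau'$ near $\tau$. By uniqueness in $\mathcal P$, these are the points $x^0(\tau')$. The whole loop is therefore an analytic curve in one leaf. Let $M$ be a relatively compact open neighborhood of the loop in this leaf. It is an embedded submanifold of $\mathcal P$.

*The normal dynamics.* The linearization of $f_0$ at $x^0(\tau)$ induces a map $A_\perp(\tau)$ on $T\mathcal P/\mathfrak L(\tau)$. In case (a) this space is zero. In general, the brackets $\operatorname{ad}_{f_0}^kf_1$ with $k<r$ span a complement of $TZ_\tau$. So $TZ_\tau$ maps onto the quotient, and $A_\perp$ is a quotient of $Q$.

In case (b), $A_\perp(\tau)$ thus has no imaginary eigenvalue. It is Hurwitz exactly when $\mathfrak L(\tau)$ contains the unstable subspace of $Q(\tau)$. By continuity of eigenvalues, this does not depend on $\tau$.

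For each $\tau$ there is a symmetric $\Sigma$ with $A_\perp^\top\Sigma+\Sigma A_\perp\succ0$. Any such $\Sigma$ is negative definite on the stable subspace and positive definite on the unstable one. The inequality is open and convex, so a partition of unity gives a smooth choice along the loop. Extend it to the normal bundle of $M$ near the loop. Through a tubular neighborhood it defines a smooth function $V$, given in local coordinates with $M=\{x_2=0\}$ by $V=x_2^\top\Sigma(x_1)x_2$.

Since $M$ is invariant for every input, $\dot x_2=\tilde A(x,u_\parallel)x_2$ for a smooth matrix $\tilde A$. On the loop with $u_\parallel=0$ we have $\tilde A=A_\perp$ and $\dot x_1=0$. By compactness, there are a relatively compact neighborhood $\mathcal N\subset\mathcal P$ of the loop and $c,c',\eta_0>0$ such that

$$
\dot V\ge c\operatorname{dist}(x,M)^2\ge c'|V|\quad\text{for }x\in\mathcal N,\ |u_\parallel|\le\eta_0.\tag{13}
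$$

*Necessity.* Suppose that $A_\perp$ is not Hurwitz and that Problem 1 is solvable. Take $\eta$ small. Integrating (13) over a period gives $\mathcal O\subset M$. So there are points of $\mathcal P$ with $V>0$ arbitrarily close to $\mathcal O$. By invariance, stability and continuity of the feedback, their solutions stay in $\mathcal N$ with $|u_\parallel|\le\eta_0$. By (13), $V$ then grows without bound, a contradiction.

*Sufficiency.* Suppose that $A_\perp$ is Hurwitz or acts on the zero space. Regard $f$ as a system (7) on $M$ with rest loop $(x^0,0)$. We have $[\partial_w,f]=f_1$. The module over the analytic functions generated by the Lie algebra of $\partial_w$ and $f$ is closed under brackets and contains $f_0$ and $f_1$. Hence (R) holds.

Apply Proposition 5, and then Proposition 3 with $\varepsilon=v$ and $K_0=1$. The perturbed rest loop is $x^0(\tau+\pi(\tau))$. We obtain a periodic solution of (2) in $M$, with controllable linearization in $TM$, such that
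$$
x=x^0(vt+\pi(vt))+O(v),\quad u_\parallel=O(v),\quad\dot\beta=v\,(1+\pi'(vt))+O(v^2).
$$
Choosing first $\pi$ and then $\bar v$ small gives item 3). It also makes $\beta$ a diffeomorphism from the orbit onto $\mathcal C$.

Use the decoupling matrix to impose $\dot\xi=\Lambda\xi$ with $\Lambda$ Hurwitz, and keep $u_\parallel$ as the only free input. Then $\mathcal P$ is invariant for every choice of $u_\parallel$. The multipliers normal to $\mathcal P$ are stable. Those normal to $M$ within $\mathcal P$ are stable by (13), since $-V$ is positive definite in $x_2$ and decays exponentially. Lemma 1 gives item 2). ∎

The criterion is weaker than stabilizability of the linearization at rest. For example, let the internal dynamics be $\dot\zeta=\zeta+y$ with $\zeta,y\in\mathbb R^2$, and let the path be $y=\sigma(\beta)$. At every rest state, the component of $\zeta$ normal to $\sigma'$ is an unstable and uncontrollable mode of the linearization of (2). However, $\mathfrak L(\tau)$ contains the $\zeta$-directions $\sigma^{(j)}(\tau)$, $j\ge1$. These span $\mathbb R^2$ for every closed analytic path, so Theorem 7 applies.

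### B. Dual Path Following

Let $z:=(\dot h+h,\ \dot\beta_b-v)\in\mathbb R^6$. In the inputs of Proposition 2, the controller is

$$
(\ddot h,\ddot\beta_b)=-(\dot h,0)-z-k_0\operatorname{sgn}z,\qquad w=\bar w(q,\dot q).\tag{14}
$$

The sign is taken componentwise, and $\bar w$ is the feedback of Lemma 1. We take $k_0=0$ in this subsection. As in [1], six output equations are enforced exactly and only the timing of the end effector is adjusted.

**Theorem 8.** *Under Assumption 2, (4) and (5), there is $\bar v>0$ such that a controller (14) solves Problem 2 for every $0<|v|<\bar v$. On its orbit, the tilt and the lead are $O(v^2)$.*

*Proof.* Lemma 6 and Proposition 3 with $K_0=3$ give a periodic solution of (6) with controllable linearization and

$$
\chi=O(\varepsilon^2),\qquad\dot\chi=O(\varepsilon^3),\qquad\ddot\chi=O(\varepsilon^4),\tag{15}
$$

where $\varepsilon=v$. Let $\mathcal O\subset M_v$ be its orbit. As $v\to0$, its configurations and inputs approach the hovering ones uniformly. So the limits hold on $\mathcal O$ for small $v$.

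The first equation of (14) gives $\dot z=-z$ and $\dot h_i=-h_i+z_i$ for $i\le5$, whatever $w$ is. Hence $\mathcal P$ and $M_v$ are invariant, the errors $h$ and $\dot\beta_b-v$ decay exponentially, and the multipliers normal to $M_v$ are stable. The reachable subspace is the hyperplane $\delta\beta_b=0$ in $TM_v$, and the orbit is transverse to it. Lemma 1 with $\beta=\beta_b$ gives $\bar w$.

Let $\Omega$ be a small sublevel set of the Lyapunov function in (F3). It is compact and forward invariant. The limits are open conditions, so they hold throughout $\Omega$. ∎

A light arm removes the need for low speed. Let $p_b$ be the center of mass of the airframe, and scale the masses and inertias of the arm by $\mu\ge0$. Then $r_c=\varepsilon^2\bar r_c$, where $\varepsilon^2$ is the arm's share of the total mass and $\bar r_c$ is the arm's own center of mass.

Fix any $v\ne0$. Suppose that $v$ is *feasible*, in the sense that for $\mu=0$ there is an analytic motion $q^0(vt)$, periodic over one vehicle lap, with $h=0$ and $\beta_b=vt$, that satisfies the limits. Take $\varsigma$ and a reference tilt $\theta^0$ from $q^0$. Redefine $\chi:=(\theta-\theta^0(\beta_b),\ell)$, and let $[\,H\ \ b\,]$ be the value of $P(\theta)\,\partial(R\bar r_c)/\partial\chi$ along $q^0$.

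**Theorem 9.** *In this setting, suppose that (4) holds and that $\det[b\ \ Hb]\not\equiv0$. Then, for every sufficiently small $\mu>0$, a controller (14) solves Problem 2 at the speed $v$.*

*Proof.* Give $\varepsilon$ the sign of $v$, and use the time $t':=vt/\varepsilon$, so that $\tau=\varepsilon t'$. The vector $\bar g:=ge_3+v^2\sigma_b''(\tau)$ is a positive multiple of the thrust direction of $q^0$. Hence $\bar g_3>0$ and $P(\theta)\bar g=-\bar g_3(\theta-\theta^0)$. On $M_v$, equation (3) becomes
$$P(\theta)\,\frac{d^2}{dt'^2}(R\bar r_c)=\frac{\bar g_3}{v^2}\,(\theta-\theta^0).$$
This has the form of the first equation of (6), with small parameter $\varepsilon$ and with $g$ replaced by a positive function of $\tau$. The first case of Lemma 6 applies unchanged. Proposition 3 gives a periodic motion with controllable linearization that satisfies (15) in the time $t'$.

In the original time, $\chi$, $\dot\chi$ and $\ddot\chi$ are then all $O(\varepsilon^2)$. So the motion tends to $q^0(vt)$ in $C^2$ as $\mu\to0$. The input determined by (1) is continuous in $(q,\dot q,\ddot q,\mu)$, including at $\mu=0$. The limits therefore hold for small $\mu$. For each such $\mu>0$, the matrix $N$ has rank two near $q^0$, and the rest of the proof of Theorem 8 applies. ∎

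### C. Exact Invariance Under Unknown Forces

Add an unknown measurable generalized force $\Delta(t)\in\mathbb R^9$ to the Euler–Lagrange equations of the model. All six regulated outputs have relative degree two, so the standard sliding-mode term [19] in (14) can cancel its effect on them. Solutions are understood in the sense of Filippov.

**Theorem 10.** *Take a controller and a set $\Omega$ from Theorem 8 or 9. There are $k_0,\bar\Delta>0$ such that the following holds under (14) whenever $\|\Delta(t)\|\le\bar\Delta$. Every solution from $\Omega$ stays in $\Omega$ and satisfies the limits for all time. Along it, $\dot\beta_b=v$ after a finite time, and $h$ decays exponentially to zero. If it starts in $\mathcal P$, then $p_b(t)\in\gamma_b$ and $p_e(t)\in\gamma_e$ for all $t\ge0$.*

*Proof.* For $k_0=0$ and $\Delta=0$, the derivative of the Lyapunov function is negative on the compact set $\partial\Omega$, and the inputs on $\Omega$ form a compact subset of $\mathcal U$. Both properties persist for small $k_0$ and $\bar\Delta$, and for all values of the sign in $[-1,1]^6$. This gives invariance of $\Omega$ and the limits.

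On $\Omega$ we have $\dot z_i=-z_i-k_0\operatorname{sgn}z_i+\tilde\Delta_i$ with $|\tilde\Delta_i|\le C\bar\Delta$. Decrease $\bar\Delta$ so that $C\bar\Delta\le k_0/2$. Then $|z_i|$ decreases at rate at least $k_0/2$ while it is positive. So $z_i$ reaches zero in finite time and stays there, after which $\dot h_i=-h_i$ for $i\le5$. On $\mathcal P$ the first four components of $h$ and $z$ vanish initially, and hence for all time. ∎

There is no counterpart for the center of mass, even if the force is known in advance.

**Proposition 11.** *Fix a smooth embedded path, an initial state and $\bar\Delta>0$. There is a constant force of magnitude $\bar\Delta$ under which no input with values in $\mathcal U$ keeps $p_c$ on the path over any interval $[0,t_1]$ with $t_1>0$.*

*Proof.* Suppose that $p_c(t)=\sigma(\beta(t))$ under a constant force $\Delta\in\mathbb R^3$, with $\sigma$ regular. The initial state fixes $\beta(0)$ and $\dot\beta(0)$. Newton's law reads
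$$m(\sigma'\ddot\beta+\sigma''\dot\beta^2)=u_tn-mge_3+\Delta,$$
so $\ddot\beta$ is bounded near $t=0$. Take a unit vector $e$ orthogonal to $\sigma'(\beta(0))$ and $n(0)$. Multiply by $e$ and let $t\to0$ through times at which the equation holds. This gives
$$e\cdot\Delta=m\,e\cdot\big(\sigma''(\beta(0))\dot\beta(0)^2+ge_3\big).$$
At most one of the two forces $\pm\bar\Delta e$ satisfies this equation. ∎

## VII. Example: An Elbow-Up Arm

Consider an arm whose waist axis is the thrust axis, whose shoulder is at $p_b$, and whose two links are straight. Let the remaining mass be centered on the thrust axis above the shoulder. Put $k(\varphi):=\cos\varphi\,R_z(\vartheta_1)e_1+\sin\varphi\,e_3$, and let $\varphi_2,\varphi_3$ be the elevations of the links. Then

$$
\begin{aligned}
r_e&=l_2k(\varphi_2)+l_3k(\varphi_3),\\
r_c&=c_0e_3+\mu_2l_2k(\varphi_2)+\mu_3l_3k(\varphi_3),
\end{aligned}\tag{16}
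$$

with $l_2,l_3,c_0>0$ and $\mu_2>\mu_3>0$. Let $\rho:=l_2\cos\varphi_2+l_3\cos\varphi_3$. We assume that $\rho>0$, $\cos\varphi_2>0$ and $\sin(\varphi_2-\varphi_3)>0$ on $\Theta$. Thus the arm reaches outward with its elbow up.

**Theorem 12.** *Consider this arm and two closed analytic paths that satisfy Assumption 2. If the paths do not lie in a common vertical plane, then Problem 2 is solvable at every sufficiently small speed $v\ne0$, and Theorem 10 applies. If they lie in a common vertical plane, then Problem 2 is solvable at no speed.*

*Proof.* Put $d_e:=p_e-p_b$. By (16),

$$
p_c-p_b=a\,n+a_e\,d_e,\tag{17}
$$

where
$$
a=c_0+\frac{(\mu_2-\mu_3)l_2l_3\sin(\varphi_2-\varphi_3)}{\rho}>c_0,\qquad
a_e=\mu_3+\frac{(\mu_2-\mu_3)l_2\cos\varphi_2}{\rho}>0.
$$
Both coefficients depend only on $\|d_e\|$ and $n\cdot d_e$.

At level attitude, let $e_\rho$ be the horizontal direction of $d_e$, and let $e_\perp:=e_3\times e_\rho$. A tilt along $e_\rho$ with $p_b$ and $p_e$ fixed moves neither link, so $He_\rho=c_0e_\rho$. A tilt along $e_\perp$ leaves $a$ and $a_e$ unchanged to first order, so $He_\perp=ae_\perp$. Hence (4) holds, and there are two unstable zeros, $\sqrt{g/c_0}$ and $\sqrt{g/a}$. In this frame, (17) gives
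$$b_\perp=a_e\,e_\perp\cdot\sigma_e',\qquad\det[b\ \ Hb]=(a-c_0)\,b_\rho b_\perp.$$
These quantities are defined for all pairs $(\beta_b,\beta_e)$ near the graph of $\varsigma$.

Suppose that the paths lie in no common vertical plane. We claim that the analytic function
$$\det[\,\sigma_e(\beta_e)-\sigma_b(\beta_b)\ \ \ \sigma_e'(\beta_e)\ \ \ e_3\,]$$
is not identically zero. Otherwise, every tangent line of the horizontal projection of $\gamma_e$ contains the projection of $\gamma_b$. Neither projection is a point, because the paths are closed and embedded. So all these tangent lines coincide, and both projections lie in one line. This proves the claim.

There is therefore an open set $U$ of pairs, arbitrarily close to the graph of $\varsigma$, on which $b_\perp\ne0$. If $b_\rho\ne0$ somewhere in $U$, shift the schedule by a small constant so that it passes through that pair. Then (5) holds. Otherwise $b=b_\perp e_\perp$ on $U$. The angle of $e_\perp$ has derivative $e_\perp\cdot\sigma_e'/\rho\ne0$ with respect to $\beta_e$. Of two nearby schedules through a point of $U$ with different slopes, at least one makes the direction of $b$ turn. Again (5) holds. In both cases Theorem 8 applies.

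Now let both paths lie in a vertical plane with unit normal $e$, and suppose that Problem 2 has a solution. Put $y:=e\cdot(p_c-p_b)$. On $\mathcal P$, (17) gives $y=a\,e\cdot n$. Since $e\cdot p_b$ is constant there, (1) gives
$$\ddot y=\frac{u_t}{ma}\,y,\qquad\frac{u_t}{ma}>0.$$
Multiplying by $y$ and integrating over a period shows that $y\equiv0$ on $\mathcal O$. The tilt and its rate are free coordinates on $\mathcal P$, so $\mathcal P\cap\Omega$ contains a state with $y>0$ and $\dot y>0$. From this state $y$ grows at least linearly. This contradicts the invariance of the compact set $\mathcal P\cap\Omega$. ∎

## VIII. Conclusion

For square analytic systems with hyperbolic zero dynamics along a loop of rest states, one Lie bracket condition at one point decides whether a closed path can be followed exactly, slowly and with locally stable internal motion near that loop. Under explicit rank conditions, the same construction lets the timing of the tool stabilize the tilt of an aerial manipulator. The airframe itself can then be held on its path, at low speed or with a light arm, and under small unknown forces. Estimates of the speed threshold and the region of attraction remain open, as do the effects of sampling and rotor dynamics.

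## References

[1] H. Tariq and A. Akhtar, "Dual path following for an aerial manipulator under state and input constraints via transverse feedback linearization," arXiv:2611.01442, 2026.

[2] C. Nielsen and M. Maggiore, "On local transverse feedback linearization," *SIAM J. Control Optim.*, vol. 47, 2008.

[3] J. Welde, J. Paulos, and V. Kumar, "Dynamically feasible task space planning for underactuated aerial manipulators," *IEEE Robot. Autom. Lett.*, vol. 6, 2021.

[4] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[5] J. Hauser, S. Sastry, and G. Meyer, "Nonlinear control design for slightly non-minimum phase systems: Application to V/STOL aircraft," *Automatica*, vol. 28, 1992.

[6] A. P. Aguiar, J. P. Hespanha, and P. V. Kokotović, "Performance limitations in reference tracking and path following for nonlinear systems," *Automatica*, vol. 44, 2008.

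[7] D. B. Dačić and P. V. Kokotović, "Path-following for linear systems with unstable zero dynamics," *Automatica*, vol. 42, 2006.

[8] D. B. Dačić, D. Nešić, and P. V. Kokotović, "Path-following for nonlinear systems with unstable zero dynamics," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[9] D. B. Dačić, D. Nešić, A. R. Teel, and W. Wang, "Path following for nonlinear systems with unstable zero dynamics: An averaging solution," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[10] L. Consolini, M. Maggiore, C. Nielsen, and M. Tosques, "Path following for the PVTOL aircraft," *Automatica*, vol. 46, 2010.

[11] J.-M. Coron and E. Trélat, "Global steady-state controllability of one-dimensional semilinear heat equations," *SIAM J. Control Optim.*, vol. 43, 2004.

[12] E. D. Sontag, "Universal nonsingular controls," *Syst. Control Lett.*, vol. 19, 1992.

[13] J.-M. Coron, "Linearized control systems and applications to smooth stabilization," *SIAM J. Control Optim.*, vol. 32, 1994.

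[14] T. Nagano, "Linear differential systems with singularities and an application to transitive Lie algebras," *J. Math. Soc. Japan*, vol. 18, 1966.

[15] S. Bittanti and P. Colaneri, *Periodic Systems: Filtering and Control*. Springer, 2009.

[16] J. Hauser and C. C. Chung, "Converse Lyapunov functions for exponentially stable periodic orbits," *Syst. Control Lett.*, vol. 23, 1994.

[17] N. Berglund, "Dynamic bifurcations: Hysteresis, scaling laws and feedback control," arXiv:chao-dyn/9912008, 1999.

[18] L. M. Silverman and H. E. Meadows, "Controllability and observability in time-variable linear systems," *SIAM J. Control*, vol. 5, 1967.

[19] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.
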